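# Shortest algorithms for multiplication of $n\times n$ matrices with the groups of the cube and of the simplex

Claude

*Autonomous unpublished manuscript*

**Abstract.** Burichenko proved that no algorithm of length $\le23$ for multiplication of $3\times3$ matrices is invariant under a certain group $S_4\times S_3$. This group belongs to two infinite series, since $S_4$ may be replaced with the rotation group of the $n$-cube or with the symmetry group of the $n$-simplex, acting by conjugation. We ask how short an invariant bilinear algorithm can be in these series. For $n\ge30$ the cube group, and also every imprimitive irreducible reflection group, forces $n^3$ multiplications. For $n\ge11$ the only algorithms of length $\le n^3$ that admit the simplex group and the cyclic shift of the factors are, essentially, the Grochow–Moore algorithm of length $n^3-n+1$ and its transpose. With the simplex group alone the answer depends on the field: the least length is $\frac23n^3+O(n^2)$ over $\mathbb C$, while over $\mathbb R$ it is $n^3-n$ or $n^3-n+1$ for $n\ge26$.

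(*MSC classification 68Q25, 20C, 20F55*).

**1. Introduction.** Prescribing a symmetry group makes the search for a matrix multiplication algorithm much smaller. This approach goes back to [3, 4] and was developed in [5–8]. It is useful to know in advance which groups leave no room for a short algorithm.

In [1, 2] Burichenko studied a group $S_4\times S_3$ and excluded invariant algorithms of length $\le23$ for $3\times3$ matrices. His $S_4$ is the rotation group of the cube. It induces the same conjugations as the symmetry group of the tetrahedron, so there are two natural ways to pass to $n\times n$ matrices. On the simplex side, Grochow and Moore [6, 7] constructed an algorithm of length $n^3-n+1$ for every $n$, and asked in [7] for other highly symmetric families. We know of no earlier determination of the least invariant length in either series for large $n$.

Let us state the problem in terms of tensors. Let $M=M_n(\mathbb C)$, let $\delta$ be the identity matrix, and put
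$$\mathcal T=\sum_{i,j,k}e_{ij}\otimes e_{jk}\otimes e_{ki}\in M^{\otimes3}.$$
A *decomposition* (that is, a bilinear algorithm) is a multiset of nonzero decomposable tensors with sum $\mathcal T$. Its *length* is the number of its terms. A matrix $a\in GL(n,\mathbb C)$ acts on $M^{\otimes3}$ by conjugating all three factors. As in [1], put
$$\rho(x\otimes y\otimes z)=y^t\otimes x^t\otimes z^t,\qquad \sigma(x\otimes y\otimes z)=z\otimes x\otimes y,\qquad B=\langle\rho,\sigma\rangle\cong S_3 .$$
All these transformations fix $\mathcal T$, and $B$ commutes with the orthogonal matrices.

For a prime $p$ let $\Gamma_p$ be the group generated by the even permutation matrices and by the diagonal matrices of determinant $1$ whose diagonal entries are $p$-th roots of unity. The rotation group of the $n$-cube contains $\Gamma_2$.

**Theorem 1.** *Let $n\ge30$ and let $p$ be a prime. Every $\Gamma_p$-invariant decomposition of $\mathcal T$ has length at least $n^3$.*

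The bound is exact, because the standard decomposition admits $B$ and all monomial matrices.

For the simplex put $m=n+1$. Let $u_i=e_i-\frac1m\sum_je_j$ ($1\le i\le m$), and let $V\subset\mathbb C^m$ be the span of the $u_i$. A real orthonormal basis of $V$ identifies $M$ with $V\otimes V$ and makes $S_m$ an orthogonal group. The matrices $f_{ij}=u_iu_j^t$ satisfy
$$\sum_if_{ij}=\sum_jf_{ij}=0,\qquad \delta=\sum_if_{ii},\qquad \mathcal T=\sum_{i,j,k}f_{ij}\otimes f_{jk}\otimes f_{ki}.\tag{1}$$
The Grochow–Moore decomposition is
$$\mathcal T=\delta^{\otimes3}+\sum_{i,j,k\ \rm distinct}x_{ij}\otimes x_{jk}\otimes x_{ki},\qquad x_{ij}=f_{ij}-f_{ii}.\tag{2}$$
Its image under $\rho$ is a different decomposition of the same form, with $x_{ij}=f_{ij}-f_{jj}$. Both admit $S_{n+1}\times\langle\sigma\rangle$.

**Theorem 2.** *Let $n\ge11$. An $S_{n+1}\times\langle\sigma\rangle$-invariant decomposition of length $\le n^3$ is (2) or its image under $\rho$, except that $\delta^{\otimes3}$ may be split into multiples of itself. Hence the least length for this group is $n^3-n+1$, and every $S_{n+1}\times B$-invariant decomposition has length greater than $n^3$.*

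So for $n\ge30$ neither analogue of the group of [1] admits an algorithm shorter than the standard one. Without $\sigma$ the situation changes.

**Theorem 3.** *1) For every $n\ge2$ there is an $S_{n+1}\times\langle\rho\rangle$-invariant decomposition of length at most $\frac23(n^3-n)+3n^2+4n+1$.*

*2) For $n\ge18$ every $S_{n+1}$-invariant decomposition has length at least $\frac23(n^3-n)$.*

*3) For $n\ge26$ every $S_{n+1}$-invariant decomposition with real factors has length at least $n^3-n$.*

The decomposition in 1) is shorter than (2) for $n\ge11$. By 3), the decomposition (2) is within one term of the real optimum for $n\ge26$.

By [16], an irreducible finite complex reflection group of rank $n\ge9$ is conjugate either to $S_{n+1}$ or to a monomial group $G(q,d,n)$ with $q\ge2$. The latter contains $\Gamma_p$ for each prime $p\mid q$. This gives the following.

**Corollary 4.** *For $n\ge30$, the simplex group is, up to conjugacy, the only irreducible finite reflection group in $GL(n,\mathbb C)$ that admits a decomposition of length less than $n^3$.*

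Without symmetry much shorter algorithms exist, see [9–11], and we do not improve on them. The construction in Theorem 3 is a variant of Pan's trilinear aggregation with implicit canceling [9, 10]. Cubic roots of unity replace his splitting of the index set in two. The passage from short orbits to small supports is standard for symmetric circuits [12, 13]. Here it reduces the problem to groups acting on at most three indices, which we treat with semiinvariants, as in [1].

Section 2 introduces supports. Theorem 1 is proved in Sections 3 and 4, Theorem 3 in Sections 5 and 6, and Theorem 2 in Section 7.

**Remark.** The lower bounds are proved only in the stated ranges of $n$. In particular, they say nothing about $n=3$. We do not determine the exact minima in Theorem 3, nor the minimum for $S_{n+1}\times B$, which is at most $(n+1)^3$ by (1).

**2. Subgroups of small index and supports.** Below $w$ denotes a nonzero tensor $x\otimes y\otimes z$, and $\zeta$ is a primitive cubic root of $1$. If a group of matrices fixes $w$, then $x,y,z$ are semiinvariants of this group, and the product of their characters is trivial.

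We use the following case of [14, Theorem 5.2A].

**Lemma 5.** *Let $N\ge12$. Let $H\le{\rm Alt}_N$ have index less than $\binom N4$, and less than $462$ if $N=12$. Then $H\ge{\rm Alt}(J)$, where $J$ is the complement of a set $I$ with $|I|\le3$.*

The exceptions in [14] have either $N\le9$ or index $\frac12\binom N{N/2}$, so they do not occur here. Intersecting with ${\rm Alt}_N$ gives the same statement for subgroups of $S_N$.

For a set of indices $I$ put
$$M_I=\langle\delta,\ e_{ij}\mid i,j\in I\rangle\quad\text{for }\Gamma_p,\qquad M_I=\langle\delta,\ f_{ij}\mid i,j\in I\rangle\quad\text{for }S_m.$$
For $n\ge11$ and $|I|\le6$ the listed generators are linearly independent. So if $w\in M_I^{\otimes3}$ for some $I$ with $|I|\le3$, then there is a least such $I$. We call it the *support* of $w$.

**Proposition 6.** *1) If $n\ge30$ and the $\Gamma_p$-orbit of $w$ has length less than $n^3$, then $w$ has a support.*

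*2) If $n\ge11$ and $w$ is fixed by ${\rm Alt}(J)\le S_m$, where the complement $I$ of $J$ has $|I|\le3$, then $w\in M_I^{\otimes3}$.*

**Proof.** 1) Let $H$ be the stabilizer of $w$. As $n^3<\binom n4$, the image of $H$ in ${\rm Alt}_n$ contains some ${\rm Alt}(J)$ as in Lemma 5.

Write the diagonal subgroup of $\Gamma_p$ additively, as the vectors with zero sum in $\mathbb F_p^n=\langle\varepsilon_1,\dots,\varepsilon_n\rangle$. Its intersection $H_0$ with $H$ is ${\rm Alt}(J)$-invariant and has index less than $n^3<p^{n-5}$. So some $v\in H_0$ is not constant on $J$. For a suitable $3$-cycle $g$ in $J$, the vector $v'=gv-v$ is nonzero and is concentrated on three points of $J$. Take a $3$-cycle $h$ in $J$ that moves exactly one point at which $v'\ne0$. Then $hv'-v'$ is a nonzero multiple of some $\varepsilon_i-\varepsilon_j$. By double transitivity, $H_0$ contains all $\varepsilon_i-\varepsilon_j$ with $i,j\in J$.

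These elements are conjugate in $H$, so the character of $x$ takes the same value on all of them. This value is $1$, since $(\varepsilon_i-\varepsilon_j)+(\varepsilon_j-\varepsilon_k)=\varepsilon_i-\varepsilon_k$. Hence $x$ has no off-diagonal entries outside $I\times I$. The diagonal of $x$ is a semiinvariant of the perfect group ${\rm Alt}(J)$, and so it is constant on $J$. Thus $x\in M_I$, and likewise $y,z\in M_I$.

2) The group ${\rm Alt}(J)$ is perfect, so it fixes $x,y,z$. Its invariants in $\mathbb C^m\otimes\mathbb C^m$ are spanned by $\sum_ie_i\otimes e_i$ and by the products of two of the vectors $e_i$ ($i\in I$) and $\sum_{j\in J}e_j$. The projection $e_i\mapsto u_i$ takes all of these into $M_I$. $\square$

Suppose that all terms of an invariant decomposition $\mathcal P$ have supports, and let $\mathcal P_I$ consist of the terms with support $I$. The number $\ell_k=|\mathcal P_I|$ depends only on $k=|I|$, and
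$$|\mathcal P|=\ell_3\binom N3+\ell_2\binom N2+\ell_1N+\ell_0,\tag{3}$$
where $N=n$ for $\Gamma_p$ and $N=m$ for $S_m$.

**3. Monomial groups. The terms with three indices.** In this section and the next, $n\ge30$ and $\mathcal P$ is a $\Gamma_p$-invariant decomposition with $|\mathcal P|<n^3$. We shall reach a contradiction.

The determinant and the parity can be corrected outside $I$. Hence $\mathcal P_I$ is invariant under all monomial matrices on $I$ whose nonzero entries are $p$-th roots of unity. Since $\sigma$ commutes with $\Gamma_p$, we may shift the three factors cyclically when convenient.

**Proposition 7.** *For $|I|=3$ the terms of $\mathcal P_I$ are the six tensors $e_{ij}\otimes e_{jk}\otimes e_{ki}$ with $\{i,j,k\}=I$.*

**Proof.** Let $I=\{1,2,3\}$. As $7\binom n3>n^3$, we have $\ell_3\le6$. The group induced on $M_I$ is $C\leftthreetimes S_3$, where $C\cong Z_p^2$ comes from the diagonal matrices. For $p=2$ this is the group $A$ of [1].

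Assign the three edges of the triangle $I$ bijectively to the three factors. The product of the corresponding spaces $\langle e_{ij},e_{ji}\rangle$ will be called a *block*. There are six blocks, and $\mathcal T$ has exactly one monomial in each. Only terms of $\mathcal P_I$ contribute to the blocks.

Let $w\in\mathcal P_I$ contribute to some block. Let $C_w$ be its stabilizer in $C$, and let $H$ be the image of its stabilizer in $S_3$. Then $H$ normalizes $C_w$, and $|C:C_w|\cdot|S_3:H|\le6$.

Suppose first that $C_w=C$. Each factor is an eigenvector for $C$, so it lies in the space of one edge. Then $w$ lies in a block and $H=1$. Its orbit has one term in each block and exhausts $\mathcal P_I$, which proves the claim.

Now suppose that $C_w\ne C$, so that $p\le5$. If $p=5$, then $C_w$ has order $5$ and $H=S_3$. This is impossible, since $S_3$ is irreducible on $C$.

If $p=3$, then $|C_w|=3$ and $H\ge Z_3$. This forces $C_w=\langle{\rm diag}(1,\zeta,\zeta^2)\rangle$. Hence $x,y,z$ lie all in $F=\langle e_{12},e_{23},e_{31}\rangle$ or all in $F^t$. Transpositions interchange $F$ and $F^t$, so $H=Z_3$ and the orbit exhausts $\mathcal P_I$. Its terms in $F^{\otimes3}$ form one $C$-orbit, and we may take $w$ among them. As $H=Z_3$, all three coordinates of each factor are nonzero. Therefore the $C$-invariant monomial $e_{12}\otimes e_{31}\otimes e_{23}$ has a nonzero coefficient in the sum. It does not occur in $\mathcal T$, a contradiction.

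If $p=2$, there are two possibilities up to conjugacy:

- $C_w=1$ and $H=S_3$;
- $C_w=\langle{\rm diag}(1,1,-1)\rangle$ and $H=\langle(12)\rangle$.

Thus every orbit contributing to the blocks has length $4$ or $6$, and there is only one such orbit. In the first case it is the $C$-orbit of $w$. In the second case exactly one factor, say $z$, has its off-diagonal entries on the edge $12$, and it has no others. So in both cases only the $C$-orbit of $w$ contributes to the block of $e_{23}\otimes e_{31}\otimes e_{12}$. Since $C$ acts trivially on this block, the total contribution is a multiple of that of $w$. But $(12)\in H$, so the entries $z_{12}$ and $z_{21}$ are both zero or both nonzero. The contribution therefore cannot equal $e_{23}\otimes e_{31}\otimes e_{12}$. $\square$

**4. Monomial groups. The terms with two indices.** Remove the terms found in Proposition 7. Fewer than $3n^2-2n\le7\binom n2$ terms remain, so $\ell_2\le6$. Put $I=\{1,2\}$ and
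$$O=\langle e_{12},e_{21}\rangle,\qquad D=\langle e_{11},e_{22},\delta\rangle,\qquad D_0=\langle e_{11},e_{22}\rangle .$$
Write $x=x_O+x_D$ for $x\in M_I=O\oplus D$.

No remaining term outside $\mathcal P_I$ involves $e_{12}$ or $e_{21}$. Hence the sum of $\mathcal P_I$ is $\mathcal T_I+\Delta$, where $\Delta\in D^{\otimes3}$ and $\mathcal T_I$ is the sum of
$$e_{11}\otimes e_{12}\otimes e_{21}+e_{22}\otimes e_{21}\otimes e_{12}\tag{4}$$
and its two cyclic shifts. The word *block* now refers to the spaces $D\otimes O\otimes O$, $O\otimes D\otimes O$ and $O\otimes O\otimes D$, in this order.

The group induced on $M_I$ is dihedral of order $2p$. Its diagonal subgroup $C\cong Z_p$ acts trivially on $D$. This has two consequences.

(a) Each factor of a $C$-fixed term lies in $D$ or in $O$. So such a term lies in any block to which it contributes.

(b) The $C$-orbit of $w$ contributes a multiple of $x_D\otimes y_D\otimes z_D$ to $\Delta$, and a tensor of the form $x_D\otimes f$ to the first block. So at least two $C$-orbits contribute to the first block. If exactly two do, then their vectors $x_D$ lie in $D_0$. The other blocks are similar.

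**Proposition 8.** *We have $\ell_2=6$ and $\Delta\in D_0^{\otimes3}$.*

**Proof.** Let $p$ be odd, and let $k\le2$ be the number of $C$-orbits of length $p$ in $\mathcal P_I$. Each block contains at least $2-k$ fixed terms, so $\ell_2\ge pk+3(2-k)\ge6$. As equality holds, every fixed term lies in a block. Moreover, exactly two $C$-orbits contribute to each block, and these include the $k$ long ones. The claim follows from (b).

Let $p=2$. The group is now the Klein four-group. Its eigenspaces are $U=\langle e_{11}+e_{22},\delta\rangle$ and the lines spanned by
$$X=e_{12}+e_{21},\qquad Y=e_{12}-e_{21},\qquad Z=e_{11}-e_{22}.$$
The invariants in the first block form four *cells*. Those of the first kind are $U\otimes X\otimes X$ and $U\otimes Y\otimes Y$. Those of the second kind are spanned by $Z\otimes X\otimes Y$ and $Z\otimes Y\otimes X$. The other blocks are divided in the same way. The tensor $\mathcal T_I$ has a nonzero component in each of the twelve cells, since (4) equals
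$$\tfrac14\big((e_{11}+e_{22})\otimes(X\otimes X-Y\otimes Y)+Z\otimes(Y\otimes X-X\otimes Y)\big).$$

The sum of an orbit is a multiple of the invariant part of any of its terms. An orbit of length $1$ lies in one product of eigenspaces. A term of an orbit of length $2$ is fixed by an involution with fixed space $U+\langle P\rangle$, where $P\in\{X,Y,Z\}$. One or three of its factors lie in this space, and the others lie in the span of the two remaining matrices. If $P=Z$, the terms are $C$-fixed. If $P\ne Z$, the orbit is a $C$-orbit and reaches at most one cell in each block.

*There is no orbit of length $4$.* An orbit of length $l\le2$ reaches at most $l$ of the six cells of the second kind. So $\ell_2=6$, and each orbit reaches exactly $l$ of them. The number of cells of the first kind that it reaches is then $0$ if $l=1$, at most $1$ if $P\ne Z$, and at most $2$ if $P=Z$. All six must be reached, so there are three orbits with $P=Z$. By (a), $\Delta=0$.

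Otherwise let $w$ generate the orbit of length $4$, and let $\mathcal R$ consist of the at most two other terms.

*The sum of $\mathcal R$ reaches at least two blocks.* Then $|\mathcal R|=2$, and $\mathcal R$ reaches at most one cell in each block. So in the first block some cell of the first kind is supplied by the orbit of $w$ alone. This gives $x_D\in D_0$, and likewise $y_D,z_D\in D_0$. If the terms of $\mathcal R$ are $C$-fixed, they add nothing to $\Delta$. If not, $\mathcal R$ is the $C$-orbit of some $x'\otimes y'\otimes z'$ with $x'_O,y'_O,z'_O\neq0$. Its contribution $2x'_D\otimes y'_O\otimes z'_O$ to the first block must lie in $D_0\otimes O\otimes O$. So $x'_D\in D_0$, and likewise $y'_D,z'_D\in D_0$.

*The sum of $\mathcal R$ misses two blocks,* say the first and the second. Then (4) is the sum of $2x_D\otimes y_O\otimes z_O$ and its image under $(12)$. The tensor (4) has only one expression as a sum of two decomposable tensors. So we may assume that $x_D\in D_0$ and that $y_O,z_O$ are nonzero multiples of $e_{12},e_{21}$. In the same way the second block shows that $y_D\in D_0$ and that $x_O$ is a nonzero multiple of $e_{12}$. Hence $\mathcal R$ must supply in the third block the tensor
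$$e_{12}\otimes e_{21}\otimes e_{11}+e_{21}\otimes e_{12}\otimes e_{22}-e_{12}\otimes e_{12}\otimes d-e_{21}\otimes e_{21}\otimes d',$$
where $d$ is $z_D$ times a nonzero scalar and $d'=(12)d$. By (b), $\mathcal R$ has at least $\dim\langle e_{11},e_{22},d,d'\rangle$ orbits under $C$. So $z_D\in D_0$, and $\mathcal R$ consists of two $C$-fixed terms lying in the third block. $\square$

**Proof of Theorem 1.** By (3) and Propositions 7 and 8, $|\mathcal P|=n^3-n+\ell_1n+\ell_0$. Hence $\ell_1=0$. Write $\Delta_I$ for the tensor $\Delta$ of the pair $I$. Then
$$\sum_{|I|=2}\Delta_I+\mu\,\delta^{\otimes3}=\sum_ie_{ii}^{\otimes3}$$
for some scalar $\mu$. The coefficient of $e_{11}\otimes e_{22}\otimes e_{33}$ gives $\mu=0$. So $\Delta$ has no monomial involving both $e_{11}$ and $e_{22}$, and by symmetry $\Delta=\frac1{n-1}(e_{11}^{\otimes3}+e_{22}^{\otimes3})$.

In each factor multiply $O$ by $(n-1)^{-1/2}$. This turns $\mathcal T_I+\Delta$ into a nonzero multiple of the tensor of $2\times2$ matrix multiplication, which has rank $7$ [15]. This contradicts $\ell_2=6$. $\square$

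**5. Invariants of the simplex group.** From now on the group is $S_m$. Except in the construction that opens Section 6, we assume $n\ge11$.

Take a partition of the six index positions of $f_{i_1i_2}\otimes f_{i_3i_4}\otimes f_{i_5i_6}$, and sum this tensor over all tuples of indices that are constant on the parts. We call the result a *diagram*. It is pictured as a directed graph with three numbered edges, whose vertices are the parts. The matrix $\delta$ is an isolated loop.

By (1), a diagram with a vertex of degree one is zero. The other diagrams form a basis of the invariants in $M^{\otimes3}$. Indeed, the analogous sums over all partitions form a basis of the invariants in $(\mathbb C^m)^{\otimes6}$, see [17]. The projection $e_i\mapsto u_i$ changes such a sum only by sums whose partitions have a one-element part. The same holds for $M^{\otimes2}$.

Put $f^+_{ij}=f_{ij}$ and $f^-_{ij}=f_{ji}$. The basic diagrams without loops are the triangles and the triple edges,
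$$\sum_{i,j,k}f_{ij}^{\epsilon_1}\otimes f_{jk}^{\epsilon_2}\otimes f_{ki}^{\epsilon_3},\qquad \sum_{i,j}f_{ij}^{\epsilon_1}\otimes f_{ij}^{\epsilon_2}\otimes f_{ij}^{\epsilon_3},\qquad \epsilon\in\{\pm\}^3.$$
For an invariant tensor let $\phi_\epsilon$ and $\psi_\epsilon=\psi_{-\epsilon}$ be their coefficients. We record them in the polynomials
$$\Phi=\sum_\epsilon\phi_\epsilon\prod_r(1+\epsilon_r\lambda_r),\qquad \Psi=\sum_\epsilon\psi_\epsilon\prod_r(1+\epsilon_r\lambda_r).$$
Thus $\Psi(\mathcal T)=0$, and $\Phi(\mathcal T)$ is
$$E=(1+\lambda_1)(1+\lambda_2)(1+\lambda_3).$$
For invariants in $M^{\otimes2}$ we define $\Psi$ in the same way, using the double edges. A bar denotes the substitution $\lambda_r\mapsto-\lambda_r$, and ${\rm ev}\,P=(P+\overline P)/2$.

Let $I=\{1,2,3\}$, with indices taken modulo $3$. For $x=\sum_{i,j\in I}x_{ij}f_{ij}+x_0\delta$ put
$$x[ij]=x_{ij}(1+\lambda)+x_{ji}(1-\lambda),\qquad x'_k=x[k+1,k+2],\qquad x''_k=\sum_{j\ne k}x[kj].$$
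In a product of such polynomials, the $r$-th factor is written in the variable $\lambda_r$. For $w\in M_I^{\otimes3}$ let $w^*$ be the sum of the images of $w$ under all injections $I\to\{1,\dots,m\}$.

**Lemma 9.** *We have*
$$\Phi(w^*)=\sum_{\{i,j,k\}=I}x[ij]\,y[jk]\,z[ki],\qquad \Psi(w^*)=2\,{\rm ev}\sum_k\big(m\,x'_ky'_kz'_k-x''_ky''_kz''_k\big).$$
*The second formula also holds for $x\otimes y$, with $z$ omitted.*

**Proof.** The sum over injections equals the sum over all maps, minus the three sums over maps that identify a given pair, plus twice the sum over constant maps.

The sum over all maps turns a monomial into its diagram, multiplied by $m$ for each unused index. This gives $\Phi$ and the first term of $\Psi$. Identifying the two indices other than $k$ leaves two vertices, joined by an edge that carries $x''_k,y''_k,z''_k$. This gives the second term of $\Psi$. Constant maps give only loops. $\square$

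If the support of $w$ has at most two elements, then $\Phi(w^*)=0$. If it is $I$, the stabilizer of $w$ is $H\times S_{m-3}$ with $H\le S_3$. The orbit then adds $|S_3:H|$ to $\ell_3$, and its sum is $w^*/|H|$.

**Lemma 10.** *1) If $H=S_3$, then $\Phi(w^*)$ is a multiple of one monomial of even degree.*

*2) If $|H|=2$, then some monomial of $E$ of odd degree does not occur in $\Phi(w^*)$.*

*3) If $|H|=3$, then $\Phi(w^*)=P+\theta\overline P$, where $P=\prod_r(\alpha_r+\beta_r\lambda_r)$ and $\theta^3=1$. Here $\theta=1$ if $x,y,z$ belong to the same character of $H$, in particular if they are real.*

**Proof.** Let $(12)\in H$ multiply $x,y,z$ by signs with product $1$. Put $\mu_r=1$ if the $r$-th sign is $+$, and $\mu_r=\lambda_r$ otherwise. Then $x[12],y[12],z[12]$ are multiples of $\mu_1,\mu_2,\mu_3$. Every summand of $\Phi(w^*)$ uses the edge $12$ in some factor. So the monomial $\prod_r(\lambda_r/\mu_r)$, which has odd degree, does not occur. This proves 2).

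If $H=S_3$, the same applies to all three edges, and $\Phi(w^*)$ is a multiple of $\mu_1\mu_2\mu_3$. This proves 1).

In 3), the three cyclic shifts of $(1,2,3)$ give equal summands, and so do those of $(2,1,3)$. The two values are $x[12]y[23]z[31]$ and $\overline{x[12]y[31]z[23]}$. The product under the bar differs from the first value by the ratio of the eigenvalues of a $3$-cycle on $y$ and $z$. $\square$

**6. Proof of Theorem 3.** 1) For $\theta\in\{\zeta,\zeta^2\}$ put
$$w^\theta_{ijk}=(f_{ij}+\theta f_{jk}+\theta^2f_{ki})\otimes(f_{jk}+\theta^2f_{ki}+\theta f_{ij})\otimes(f_{ki}+f_{ij}+f_{jk}).$$
This tensor does not change under cyclic shifts of $(i,j,k)$, and it vanishes for $i=j=k$. Let $\Sigma_\theta$ be its sum over the $(m^3-m)/3$ cyclic classes of nonconstant triples. This is one third of the sum over all triples.

Expand the product. If a monomial uses one of the pairs $ij$, $jk$, $ki$ exactly twice, then some index occurs in it only once, and its sum is zero by (1). The other monomials give
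$$\Sigma_\theta=\mathcal T+\theta^2\sum_{i,j,k}f_{ij}\otimes f_{ki}\otimes f_{jk}+m\theta\sum_{i,j}f_{ij}^{\otimes3}.$$
Therefore
$$\mathcal T=\frac{\zeta\Sigma_\zeta-\zeta^2\Sigma_{\zeta^2}}{\zeta-\zeta^2}+m\sum_{i,j}f_{ij}^{\otimes3}.$$
This decomposition has at most $\frac23(m^3-m)+m^2=\frac23(n^3-n)+3n^2+4n+1$ terms. It admits $S_m$, and it admits $\rho$ because $\rho w^\theta_{ijk}=w^\theta_{kji}$.

2) Suppose that the length is less than $\frac23(n^3-n)=4\binom m3$. For $n\ge18$ this number is at most $\binom m4$. By Lemma 5 and Proposition 6 all terms have supports, and $\ell_3\le3$ by (3).

The polynomials $\Phi$ of the orbit sums add up to $E$. By Lemma 10, neither orbits with $H=S_3$ alone nor a single orbit with $|H|=2$ can achieve this. So there is one orbit with $|H|=3$ and at most one with $H=S_3$. Thus $P+\theta\overline P$ differs from $E$ in at most one monomial, and that monomial has even degree.

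The four coefficients of odd degree in $P$ are then equal and nonzero. This forces $P=\gamma\prod_r(1+b\lambda_r)$ with $b=\pm1$. Comparing odd and even coefficients gives
$$(1-\theta)\gamma b=1=(1+\theta)\gamma .$$
Hence $1+\theta=\pm(1-\theta)$, which is impossible.

3) Suppose that the length is less than $n^3-n=6\binom m3$. For $n\ge26$ this number is at most $\binom m4$. So again all terms have supports, and $\ell_3\le5$. The factors are real, so the orbits with $|H|\ge3$ have even $\Phi$. Besides these there is at most one orbit with a three-element support, and it has $|H|=2$. By Lemma 10, some odd monomial of $E$ is missing from the sum, a contradiction. $\square$

**7. Proof of Theorem 2.** Let $n\ge11$, and let $\mathcal P$ be an $S_m\times\langle\sigma\rangle$-invariant decomposition with $|\mathcal P|\le n^3$.

*The long orbit.* Consider the linear form
$$\omega(x\otimes y\otimes z)={\rm tr}\big((x-x^t)(y-y^t)(z-z^t)\big).$$
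It is alternating in $x,y,z$, and $\omega(\mathcal T)=n(n-1)(n-2)$. So some $w\in\mathcal P$ has $\omega(w)\ne0$. The skew parts of its factors are linearly independent, and in particular $\sigma w\ne w$.

The stabilizer $K$ of $w$ therefore projects injectively into $S_m$, and its image has index at most $n^3/3$. For $n\ge11$ Lemma 5 applies, and the image contains some ${\rm Alt}(J)$. This group has no quotient of order $3$, so it lies in $K$. By Proposition 6, $w$ has a support. The support has three elements, since the skew parts are independent, and we take it to be $\{1,2,3\}$.

Now $K=K_0\times S_{m-3}$ with $K_0\le S_3\times\langle\sigma\rangle$, and the orbit has length $18\binom m3/|K_0|$. As $9\binom m3>n^3$, the order of $K_0$ is $3$ or $6$. Order $6$ would give $K_0=S_3\times1$. All three skew parts would then be multiples of $f_{12}+f_{23}+f_{31}-f_{21}-f_{32}-f_{13}$, which is excluded. So $|K_0|=3$, and the orbit has length $n^3-n$.

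At most $n<m$ terms remain. By Lemma 5 and Proposition 6 they have supports, and these must be empty. Hence the sum of the orbit is $\mathcal T-\mu\delta^{\otimes3}$ for some $\mu$.

*The case $K_0=Z_3\times1$.* The sum of the orbit is $(w^*+\sigma w^*+\sigma^2w^*)/3$. If $x,y,z$ had the same character, its $\Phi$ would be even by Lemma 10. So they belong to the three different characters of $Z_3$.

The constant term $\pi$ of $x'_ky'_kz'_k$ does not depend on $k$. It is nonzero, since otherwise $\Phi$ would have no constant term. The constant term of $x''_k$ is that of $x'_k$ multiplied by $2$ for the trivial character, and by $-1$ for the other two. By Lemma 9, the constant term of $\Psi$ for the orbit sum is $6(m-2)\pi\ne0$, a contradiction.

*The diagonal case.* Replacing $w$ with $(12)w$ if necessary, we may assume that $K_0$ is generated by $(g,\sigma)$, where $g=(123)$. Then $w=x\otimes gx\otimes g^2x$ for some $x$ (compare [1, Proposition 11]). The orbit is a single $S_m$-orbit, and
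$$w^*=\mathcal T-\mu\delta^{\otimes3}.\tag{5}$$
Put $t={\rm tr}\,x$. Taking the trace of the third factor in (5) gives
$$t\,(x\otimes gx)^*=\sum_{i,j} f_{ij}\otimes f_{ji}-\mu n\,\delta\otimes\delta.$$

Write $p_k=x'_k$ and $q_k=x''_k=p_{k+2}+\overline p_{k+1}$. The polynomials of $gx$ are $p_{k-1}$ and $q_{k-1}$. Apply Lemma 9 to the last two identities and set all $\lambda_r$ equal to $\lambda$. We obtain
$$\begin{gathered}\sum_kp_k^3+3\,\overline{p_1p_2p_3}=(1+\lambda)^3,\qquad {\rm ev}(m\,p_1p_2p_3-q_1q_2q_3)=0,\\ t\cdot{\rm ev}\sum_k(m\,p_kp_{k-1}-q_kq_{k-1})=1-\lambda^2.\end{gathered}\tag{6}$$

To solve these equations write $3p_k=P_0+\zeta^kP_1+\zeta^{-k}P_2$, where $P_0=s+a\lambda$ and $P_j=s_j+a_j\lambda$ for $j=1,2$. Put
$$P_1P_2=b_0+b_1\lambda+b_2\lambda^2,\qquad P_1^3+P_2^3=c_0+3c_1\lambda+3c_2\lambda^2+c_3\lambda^3 .$$
Then
$$\begin{gathered}9\sum_k p_k^3=P_0^3+P_1^3+P_2^3+6P_0P_1P_2,\qquad 27p_1p_2p_3=P_0^3+P_1^3+P_2^3-3P_0P_1P_2,\\ 3\sum_kp_kp_{k-1}=P_0^2-P_1P_2.\end{gathered}$$
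The same formulae hold for the $q_k$, with $P_0,P_1,P_2$ replaced by
$$2s,\qquad Q_1=-s_1+(\zeta^2-\zeta)a_1\lambda,\qquad Q_2=-s_2-(\zeta^2-\zeta)a_2\lambda.$$
Here ${\rm ev}(Q_1Q_2)=b_0+3b_2\lambda^2$ and ${\rm ev}(Q_1^3+Q_2^3)=-c_0+9c_2\lambda^2$. So the three equations (6) become
$$2s^3+2c_0+3sb_0=9,\quad ab_0+sb_1=3,\quad 2sa^2+2c_2+sb_2+ab_1=9,\quad ab_2=1,\tag{7}$$
$$m(s^3+c_0-3sb_0)=8s^3-c_0-6sb_0,\qquad m(sa^2+c_2-sb_2-ab_1)=3c_2-6sb_2,\tag{8}$$
$$t\big((m-4)s^2-(m-1)b_0\big)=3,\qquad t\big(ma^2-(m-3)b_2\big)=-3.\tag{9}$$

Eliminating $c_0$ and $c_2$ from (8) by means of (7) gives
$$(m-1)sb_0=m+1-2s^3,\qquad (m-1)ab_1=3(m-3)-(m-5)s/a+2sa^2.\tag{10}$$
In particular $s\ne0$. Substituting (10) into $ab_0+sb_1=3$, we get
$$(a-s)^2\big((m+1)a-(m-5)s\big)=0 .$$
So $r=a/s$ equals $1$ or $(m-5)/(m+1)$. The sum of the two equations (9), together with (10), gives
$$s^3r\,(mr^2+m-2)=m-3+r(m+1).\tag{11}$$

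*The second value of $r$ is impossible.* For this value $0<r<1$ and $m=(5+r)/(1-r)$. Put $d=2+10r$. From (11), (10) and (7) we find
$$\begin{aligned}d/s^3&=r(r^3+5r^2+3r+3),& db_2/s^2&=r^3+5r^2+3r+3,\\ db_0/s^2&=3r^3+9r^2+r-1,& db_1/s^2&=2r(3r^2+4r+5),\\ 2dc_0/s^3&=9r^4+36r^3+4r-1,& 2dc_2/s^3&=3r^4+16r^3+8r^2+24r-3.\end{aligned}$$
On the other hand, the definitions of $b_j$ and $c_j$ give the identities
$$b_1c_1=b_2c_0+b_0c_2,\qquad c_0c_2-c_1^2=b_0(b_1^2-4b_0b_2).$$
So the quantity
$$R=b_1^2\big(c_0c_2-b_0(b_1^2-4b_0b_2)\big)-(b_2c_0+b_0c_2)^2$$
must vanish. The values above give
$$\begin{aligned}d^2(b_1^2-4b_0b_2)&=12s^4(1-r^2)^2(2r^2+1),\\ d^2(b_2c_0+b_0c_2)&=s^5r\,(9r^6+78r^5+189r^4+148r^3+163r^2-2r-9),\end{aligned}$$
and then
$$d^5R=108\,s^{10}r^2(1-r)^7(1+r)^2(9r^4+38r^3+40r^2+46r+11).$$
This is not zero for $0<r<1$.

*The value $r=1$.* By (11), $s^3=1$. Multiplying $x$ by a cubic root of unity does not change $w$, so we may assume that $s=a=1$. Then (10) and (7) give $P_1P_2=(1+\lambda)^2$ and $c_0=2$. Hence $P_1=\zeta^{-l}(1+\lambda)$ and $P_2=\zeta^l(1+\lambda)$ for some $l$. That is, $p_l=1+\lambda$ and the other two $p_k$ vanish. Replacing $w$ with its image under a power of $g$, we may take $l=3$. Then
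$$x=f_{12}+\alpha_1f_{11}+\alpha_2f_{22}+\beta f_{33}+\gamma\delta .$$

Expand $w^*$ as in the proof of Lemma 9, and discard the diagrams whose first or second edge is a loop. What remains is
$$\mathcal T-\sum_{i,j}f_{ij}\otimes f_{ji}\otimes\big((1+\alpha_1+\alpha_2)f_{ii}+\beta f_{jj}+\gamma\delta\big).$$
By (5), $1+\alpha_1+\alpha_2=\beta=\gamma=0$.

Consequently $x_{ij}=f_{ij}+\alpha_1f_{ii}+\alpha_2f_{jj}$ vanishes for $i=j$, and $w^*$ is the sum of $x_{ij}\otimes x_{jk}\otimes x_{ki}$ over all triples. In this sum the diagram $\sum_{i,j} f_{ij}\otimes f_{jj}\otimes f_{ii}$ has coefficient $m\alpha_1\alpha_2$, which must be zero by (5). Thus $x_{ij}=f_{ij}-f_{ii}$ or $x_{ij}=f_{ij}-f_{jj}$, and $\mu=1$ by (2).

So $\mathcal P$ is one of the two decompositions in the statement. Since $\rho$ interchanges their long orbits, neither of them admits $B$. $\square$
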